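# Uniqueness of distance covariance beyond weighted L² norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distance covariance is known to be the only weighted L² norm of $f_{X,Y}-f_Xf_Y$ that is rigid motion invariant and scale equivariant, subject to an integrability condition. We remove the assumption of a weighted L² norm in two ways, working with finitely valued random vectors. First, let a nonzero, non-negative quadratic form in $f_{X,Y}-f_Xf_Y$ be given. If similarities preserve its ties between laws with equal marginals, and a measurability condition holds in dimension one, then it is a multiple of a squared distance covariance with exponents in $[0,2]$. Second, we assume no formula at all. Among nonzero, non-negative, continuous scalar products of random vectors that vanish under independence and have the same invariance, the squared distance covariances are exactly those that lose least, in the worst case, under independent contamination. For exponent one we also prove stability, with an error of optimal order in the contamination deficit.

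## 1. Introduction

The distance covariance $\mathcal V(X,Y)$ of Székely et al. (2007) measures dependence between random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, and vanishes exactly under independence. Its square has the form

$$\int |f_{X,Y}(t,s)-f_X(t)f_Y(s)|^2\,w(t,s)\,dt\,ds,\tag{1.1}$$

where $f$ denotes a characteristic function. Székely and Rizzo (2012) considered positive weights that are even in each variable and integrate $\min(1,|t|^2)\min(1,|s|^2)$. They proved that rigid motion invariance and scale equivariance force $w=\mathrm{const}\cdot|t|^{-1-p}|s|^{-1-q}$.

Many competing measures lie outside this class. There are the kernel criteria (see Sejdinovic et al., 2013), the covariances built from Lévy measures by Böttcher et al. (2018), who also comment on uniqueness, and those built from positive definite independent kernels by Guella (2022). For the related problem of comparing two distributions, Modeste and Dombry (2024) and Waghmare and Ziegel (2025, Section 3.1.2) describe the translation invariant kernel divergences, and the latter authors also treat homogeneity and rotation invariance. All of these works start from a quadratic expression.

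Is distance covariance still singled out when the formula (1.1) is not prescribed? We give three results.

Theorem 1 proves uniqueness among all non-negative quadratic forms, with no integral representation, product structure or continuity. It also replaces equivariance by a weaker, qualitative condition, from which the power law is derived. The theorem of Székely and Rizzo (2012) is a special case of Corollary 1.

Theorem 2 does not assume that the measure is quadratic, or even a function of $f_{X,Y}-f_Xf_Y$. It starts from a property noted by Székely and Rizzo, that $\mathcal V^2$ is a scalar product. Suppose that $Y$ is replaced by independent noise with probability $1-\theta$. No scalar product satisfying (C1)–(C3) below, other than zero, can guarantee to keep more than the fraction $\theta^2$ of its value. The invariant ones that guarantee $\theta^2$, for a single $\theta$, are exactly the distance covariances.

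Theorem 3 shows that such a scalar product is uniformly close to a multiple of $\mathcal V^2$ if it is nearly optimal for all $\theta$ and nearly equivariant.

We impose our conditions, and state the theorems, for finitely valued vectors, which include all empirical distributions. Section 6 passes to general distributions under a continuity assumption.

## 2. Covariance without a weight function

Random vectors are finitely valued unless stated otherwise. Throughout, $D(X,Y)$ is a real function of the joint law of $(X,Y)$, and plays the role of the squared distance covariance.

For $A\subset\mathbb R^p$, let $M(A)$ be the space of finitely supported signed measures on $A$ of total mass zero, and put $M_p=M(\mathbb R^p)$. If $(X,Y)$ has law $P$ and marginals $\mu,\nu$, then

$$\Delta_{X,Y}=P-\mu\otimes\nu\in M_p\otimes M_q$$

has Fourier transform $f_{X,Y}-f_Xf_Y$. Let $K(\mu,\nu)$ be the set of all $\Delta_{X,Y}$ arising from these marginals. If $\mu,\nu$ have supports $A,B$, then $K(\mu,\nu)$ is a compact convex neighborhood of zero in $M(A)\otimes M(B)$.

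Use the convention $|x|^0=1\{x\ne0\}$. For $0\le\alpha\le2$ the bilinear form

$$\mathcal E_\alpha(m,m')=-\sum_{x,x'}|x-x'|^\alpha m(x)m'(x')$$

is positive semidefinite on $M_p$ (Schoenberg, 1938; for $\alpha=0$ it equals $\sum_x m(x)m'(x)$). With $\Delta=\Delta_{X,Y}$, put

$$\mathcal V^2_{\alpha,\beta}(X,Y)=(\mathcal E_\alpha\otimes\mathcal E_\beta)(\Delta,\Delta)=\sum|x-x'|^\alpha|y-y'|^\beta\Delta(x,y)\Delta(x',y').$$

Then $\mathcal V^2=\mathcal V^2_{1,1}$.

A *similarity* is a map $g(x)=a+bCx$ with $C$ orthogonal and ratio $b=b(g)>0$. The condition of Székely and Rizzo (2012) is

$$D(g_1X,g_2Y)=b(g_1)b(g_2)D(X,Y)\tag{2.1}$$

for all similarities $g_1,g_2$. We need less. Call $D$ *weakly invariant* if it has the following two properties.

**(I1)** If $(X,Y)$ and $(X',Y')$ have the same marginals and $D(X,Y)=D(X',Y')$, then $D(g_1X,g_2Y)=D(g_1X',g_2Y')$ for all similarities $g_1,g_2$.

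**(I2)** If $X$ is one-dimensional, then $b\mapsto D(bX,Y)$ is measurable on $(0,\infty)$, and likewise for $Y$.

Condition (2.1) implies both. Condition (I1) also holds whenever some correlation $D(X,Y)/N(\mu,\nu)$ is similarity invariant, whatever the positive normalization $N$.

For the second result, fix a nonempty set of dimensions, and let $D$ be defined for all pairs of vectors with dimensions in this set. Call $D$ a *scalar product covariance* if it has the following three properties.

**(C1)** $D\ge0$, and $D(X,Y)=0$ when $X$ and $Y$ are independent.

**(C2)** For any jointly distributed $X_1,\dots,X_k$, the matrix $(D(X_i,X_j))$ is symmetric and positive semidefinite.

**(C3)** For any finite sets $A,B$, the function $D$ is continuous on the simplex of laws on $A\times B$.

Finally, let $0<\theta<1$ and let $\lambda$ be a finitely supported law. Let $Y^{\theta,\lambda}$ equal $Y$ with probability $\theta$, and a draw from $\lambda$ otherwise. The coin, the draw and $(X,Y)$ are independent. The new second marginal is $\theta\nu+(1-\theta)\lambda$, and

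$$\Delta_{X,Y^{\theta,\lambda}}=\theta\,\Delta_{X,Y}.\tag{2.2}$$

The fraction of its value that $D$ is guaranteed to retain is

$$r_D(\theta)=\inf\frac{D(X,Y^{\theta,\lambda})}{D(X,Y)},$$

where the infimum is over all $\lambda$ and all pairs with $D(X,Y)>0$.

## 3. Uniqueness of the quadratic form

In this section $p$ and $q$ are fixed, and (C1)–(C3) are not assumed. The quadratic forms below are those defined by the kernels in Guella (2022, Definition 3.1).

**Theorem 1.** *Let $Q$ be a nonzero positive semidefinite quadratic form on $M_p\otimes M_q$, and let $D(X,Y)=Q(\Delta_{X,Y})$. Then $D$ is weakly invariant if and only if*

$$D=c\,\mathcal V^2_{\alpha,\beta}\quad\text{for some }c>0\text{ and }\alpha,\beta\in[0,2].$$

*In particular, (2.1) holds if and only if $D=c\,\mathcal V^2$.*

A symmetric form on a tensor product may contain a part that is antisymmetric in each factor. Such a part vanishes on all two-valued pairs. The following lemma eliminates it, using the standard fact that the commutator of a 2-cocycle on an abelian group is biadditive.

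**Lemma 1.** *Let $T$ be a bilinear form on $M_p$, invariant under all isometries, such that $T(\delta_x-\delta_0,\delta_y-\delta_0)$ is bounded on bounded sets of $(x,y)$. Then $T$ is symmetric. If also $T(\delta_x-\delta_y,\delta_x-\delta_y)=2k|x-y|^\alpha$ for all $x,y$, then $T=k\mathcal E_\alpha$.*

**Proof.** Let $S$ be the antisymmetric part of $T$, and put

$$\omega(u,v)=S(\delta_u-\delta_0,\delta_{u+v}-\delta_u)=S(\delta_u-\delta_0,\delta_{u+v}-\delta_0).$$

The isometry $x\mapsto u+v-x$ gives $\omega(u,v)=-\omega(v,u)$. Bilinearity and translation invariance give

$$\omega(u,v)+\omega(u+v,z)=\omega(v,z)+\omega(u,v+z).$$

Add the instances $(u,v,z)$ and $(z,u,v)$ of this identity, and subtract the instance $(u,z,v)$. By antisymmetry the result is

$$\omega(u+v,z)=\omega(u,z)+\omega(v,z).$$

Thus $\omega$ is biadditive and locally bounded, hence bilinear. For the coordinate vectors we have $\omega(e_i,e_i)=0$. For $i\ne j$, reflection of the $i$th coordinate gives $\omega(e_i,e_j)=-\omega(e_i,e_j)$. So $\omega=0$, and $S=0$ because the measures $\delta_x-\delta_0$ span $M_p$.

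A symmetric form is determined by its diagonal values at the measures $\delta_x-\delta_y$, as one sees by expanding $\delta_x-\delta_y=(\delta_x-\delta_0)-(\delta_y-\delta_0)$. This gives the last assertion. □

**Proof of Theorem 1.** Sufficiency is clear. Suppose that $D$ is weakly invariant. Fix $g_1,g_2$, acting on measures by push-forward, and put $Q'=Q\circ(g_1\otimes g_2)$.

Any two elements of $M_p\otimes M_q$ lie in a common $K(\mu,\nu)$ after multiplication by the same small positive number. By (I1), therefore, $Q(\Delta_1)=Q(\Delta_2)$ implies $Q'(\Delta_1)=Q'(\Delta_2)$. Choose $\Delta_0$ with $Q(\Delta_0)=1$, and compare an arbitrary $\Delta$ with $Q(\Delta)^{1/2}\Delta_0$. We obtain

$$Q\circ(g_1\otimes g_2)=\chi(g_1,g_2)\,Q,\qquad\chi(g_1,g_2)=Q'(\Delta_0).\tag{3.1}$$

The factor $\chi$ is positive, since $g_1\otimes g_2$ is invertible, and it is multiplicative. Hence it equals one on reflections, which generate the isometries. It follows that

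$$\chi(g_1,g_2)=\sigma(b(g_1))^2\,\tau(b(g_2))^2$$

for positive multiplicative functions $\sigma,\tau$ on $(0,\infty)$.

Set $\sigma(0)=\tau(0)=0$. Let $m_0\in M_p$ and $l_0\in M_q$ denote $\delta_{e_1}-\delta_0$ in the two spaces. By (3.1),

$$Q\big((\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})\big)=\sigma(|x-x'|)^2\,\tau(|y-y'|)^2\,Q(m_0\otimes l_0).$$

These tensors span $M_p\otimes M_q$ and $Q^{1/2}$ is a nonzero seminorm. Thus $Q(m_0\otimes l_0)>0$, and $\sigma(|x-x'|)$ satisfies the triangle inequality.

If $p\ge2$, a triangle with sides $1,1,b$ shows that $\sigma(b)\le2$ for $b\le2$. If $p=1$, then $\sigma$ is measurable by (I2). In either case Cauchy's functional equation gives $\sigma(b)=b^{\alpha/2}$ for some real $\alpha$. The inequality $\sigma(2)\le2$ gives $\alpha\le2$. Letting $\varepsilon\to0$ in $\sigma(\varepsilon)\le1+\sigma(1+\varepsilon)$ gives $\alpha\ge0$. Similarly $\tau(b)=b^{\beta/2}$ with $0\le\beta\le2$.

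Let $\langle\cdot,\cdot\rangle_Q$ be the symmetric bilinear form of $Q$. For fixed $l,l'\in M_q$, put $T(m,m')=\langle m\otimes l,m'\otimes l'\rangle_Q$. By (3.1), a similarity of ratio $b$ multiplies $T$ by $b^\alpha$. By the Cauchy–Schwarz inequality,

$$T(\delta_x-\delta_0,\delta_y-\delta_0)^2\le|x|^\alpha|y|^\alpha\,Q(m_0\otimes l)\,Q(m_0\otimes l').$$

Lemma 1 now yields

$$\langle m\otimes l,m'\otimes l'\rangle_Q=\tfrac12\,\mathcal E_\alpha(m,m')\,\langle m_0\otimes l,m_0\otimes l'\rangle_Q.$$

The same argument applies to the last factor as a form in $l,l'$. Hence $\langle\cdot,\cdot\rangle_Q=c\,\mathcal E_\alpha\otimes\mathcal E_\beta$ with $c=Q(m_0\otimes l_0)/4$. □

We can now return to weights. No density, strict positivity or prescribed exponent is needed. The integrand in (1.1) is unchanged by $(t,s)\mapsto(-t,-s)$, so only the part of a weight that is even under this map can be identified.

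**Corollary 1.** *Let $W$ be a nonzero, even, positive Borel measure on $(\mathbb R^p\setminus\{0\})\times(\mathbb R^q\setminus\{0\})$. Suppose that $D=\int|f_{X,Y}-f_Xf_Y|^2dW$ is finite for two-valued $X,Y$ and satisfies (I1). Then, for some $\alpha,\beta\in(0,2)$,*

$$W(dt,ds)=\mathrm{const}\cdot|t|^{-p-\alpha}|s|^{-q-\beta}\,dt\,ds.$$

*Under (2.1), $\alpha=\beta=1$.*

**Proof.** Put $Q(\Delta)=\int|\hat\Delta|^2dW$. Let $m=\delta_u-\delta_0$ and $l=\delta_v-\delta_0$ with $u,v\ne0$. The form $Q$ is finite on the spanning tensors $m\otimes l$, hence everywhere. The sets $\{\hat m(t)\hat l(s)\ne0\}$ with $u,v$ rational form a countable cover of the domain of $W$, so $Q\ne0$. Fatou's lemma gives lower semicontinuity in each scale, and hence (I2). Thus Theorem 1 applies.

Let $m_x,l_y$ denote translates. The finite even measure $|\hat m|^2|\hat l|^2W$ has Fourier transform

$$(x,y)\mapsto\langle m_x\otimes l_y,m\otimes l\rangle_Q=c\,\mathcal E_\alpha(m_x,m)\,\mathcal E_\beta(l_y,l).\tag{3.2}$$

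If $\alpha=0$, this function is discontinuous at the origin, which is impossible. If $\alpha=2$, it is a positive constant on $y=0$, so the measure is nonzero and concentrated on $t=0$, which is excluded. Thus $0<\alpha<2$, and likewise $0<\beta<2$.

By (3.2) and the countable cover, $Q$ determines $W$. For $0<\alpha<2$, the integral $\int(1-\cos\langle t,x\rangle)|t|^{-p-\alpha}dt$ is a positive multiple of $|x|^\alpha$ (Székely et al., 2007, Lemma 1). So the stated weight, with a suitable constant, produces the same $Q$, and must equal $W$. □

Theorem 1 also characterizes the distance covariance test. For a sample $(x_i,y_i)_{i\le n}$, use the value of $D$ at the empirical law as the test statistic. The permutation p-value is the proportion of the $n!$ pairings whose statistic is at least the observed one.

**Corollary 2.** *Let $D(X,Y)=Q(\Delta_{X,Y})$, with $Q$ nonzero and positive semidefinite, and assume (I2). Suppose that the permutation p-value of every finite sample, with repeated values allowed, is unchanged by similarities of either variable. Then $D=c\,\mathcal V^2_{\alpha,\beta}$ with $c>0$ and $\alpha,\beta\in[0,2]$.*

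**Proof.** Put $Q'=Q\circ(g_1\otimes g_2)$. Let $\Delta_1,\Delta_2$ have rational masses. After multiplication by a small positive rational number, they lie in $K(\mu,\nu)$ for some uniform laws $\mu,\nu$. They then arise from two pairings of the same observations. Among these pairings the p-value is a strictly decreasing function of the statistic. Hence $Q(\Delta_1)<Q(\Delta_2)$ if and only if $Q'(\Delta_1)<Q'(\Delta_2)$.

Choose $\Delta_0$ with rational masses and $Q(\Delta_0)>0$. Comparison with the rational multiples of $\Delta_0$ gives $Q'(\Delta_0)>0$ and $Q'(\Delta)/Q'(\Delta_0)=Q(\Delta)/Q(\Delta_0)$ whenever $\Delta$ has rational masses. Such $\Delta$ are dense in each finite-dimensional $M(A)\otimes M(B)$. So $Q'$ is proportional to $Q$, and (I1) holds. □

## 4. Uniqueness of the scalar product

We now drop the assumption that $D$ is a quadratic form.

**Theorem 2.** *Let $D$ be a nonzero scalar product covariance. Then $r_D(\theta)\le\theta^2$ for $0<\theta<1$. If $D$ is weakly invariant, the following are equivalent.*

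*(a) $r_D(\theta)=\theta^2$ for some $\theta\in(0,1)$.*

*(b) $r_D(\theta)=\theta^2$ for all $\theta\in(0,1)$.*

*(c) There are exponents $\alpha_p\in[0,2]$ and a positive semidefinite matrix $(c_{pq})$ with non-negative entries such that*

$$D(X,Y)=c_{pq}\,\mathcal V^2_{\alpha_p,\alpha_q}(X,Y),\qquad X\in\mathbb R^p,\ Y\in\mathbb R^q.$$

*In particular, (2.1) and (a) imply that $D=c_{pq}\mathcal V^2$.*

The proof requires an expansion of $D$ at independence. This is a version of the theorem of Schoenberg (1942) on positive definite functions on the Hilbert sphere. It is also closely related to the representation theory of measure preserving transformations in Neretin (1993). We claim no novelty for the expansion, but prove it directly in the form that we need.

For $\Delta\in K(\mu,\nu)$, let $F_{\mu\nu}(\Delta)$ be the value of $D$ at the law $\mu\otimes\nu+\Delta$. For $X$ with law $\mu$, put

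$$h_\mu(t)=F_{\mu\mu}(t\Delta_{X,X}),\qquad0\le t\le1.$$

Thus $h_\mu(1)=D(X,X)$ and $h_\mu(\theta)=D(X,X^{\theta,\mu})$. Write $\nabla_uG(z)=G(z+u)-G(z)$.

**Lemma 2.** *Assume (C2). Let $\Delta_0,\dots,\Delta_n\in K(\mu,\nu)$, and let $t_0,\dots,t_n\ge0$ have sum at most one. Then $\nabla_{t_1}\cdots\nabla_{t_n}h_\mu(t_0)\ge0$, and*

$$\big|\nabla_{t_1\Delta_1}\cdots\nabla_{t_n\Delta_n}F_{\mu\nu}(t_0\Delta_0)\big|^2\le\nabla_{t_1}\cdots\nabla_{t_n}h_\mu(t_0)\cdot\nabla_{t_1}\cdots\nabla_{t_n}h_\nu(t_0).\tag{4.1}$$

**Proof.** Let $J=i$ with probability $t_i$, and $J=\infty$ with the remaining probability. Independently, let $(X_i,Y_i)$ have law $\mu\otimes\nu+\Delta_i$. For $I\subset\{1,\dots,n\}$ and $1\le k\le N$, set $(X_{I,k},Y_{I,k})=(X_J,Y_J)$ if $J\in I\cup\{0\}$. Otherwise draw this pair from $\mu\otimes\nu$, independently of everything else. Then

$$D(X_{I,k},Y_{I',k'})=F_{\mu\nu}\Big(t_0\Delta_0+\sum_{i\in I\cap I'}t_i\Delta_i\Big).$$

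For $k\ne k'$ we also have $D(X_{I,k},X_{I',k'})=h_\mu(t_0+\sum_{i\in I\cap I'}t_i)$, and similarly for $Y$.

Apply (C2) with coefficient $u(-1)^{|I|}/N$ for $X_{I,k}$ and $v(-1)^{|I|}/N$ for $Y_{I,k}$, where $u,v$ are real. The terms with $k=k'$ contribute $O(1/N)$. For any set function $G$,

$$\sum_{I,I'}(-1)^{|I|+|I'|}G(I\cap I')=\sum_I(-1)^{n-|I|}G(I).$$

Letting $N\to\infty$, we find that a symmetric $2\times2$ matrix is positive semidefinite. Its diagonal entries are the two differences on the right of (4.1), and its off-diagonal entry is the difference on the left. Both assertions follow. □

**Lemma 3.** *Assume (C1)–(C3). Then $h_\mu(t)=\sum_{n\ge2}a_n(\mu)t^n$ on $[0,1]$, with all $a_n(\mu)\ge0$. If $\mu,\nu$ have supports $A,B$, then*

$$Q_{\mu\nu}(\Delta)=\lim_{t\to0}t^{-2}F_{\mu\nu}(t\Delta)$$

*exists and is a positive semidefinite quadratic form on $M(A)\otimes M(B)$. Put $R(\mu)=h_\mu(1)-a_2(\mu)$. For $\Delta\in K(\mu,\nu)$ and $0\le t\le1$,*

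$$Q_{\mu\nu}(\Delta)\le\sqrt{a_2(\mu)a_2(\nu)},\qquad\big|F_{\mu\nu}(t\Delta)-t^2Q_{\mu\nu}(\Delta)\big|\le t^3\sqrt{R(\mu)R(\nu)}.\tag{4.2}$$

**Proof.** Bernstein's theorem states that a continuous function on $[0,1]$ whose forward differences of all orders $n\ge0$ are non-negative is the sum of a power series with non-negative coefficients (Feller, 1971, Section VII.2). By Lemma 2, therefore, $h_\mu(t)=\sum_{n\ge0}a_n(\mu)t^n$ with $a_n(\mu)\ge0$.

Write $F=F_{\mu\nu}$ and $K=K(\mu,\nu)$, and fix $0<s<s'<1$. By (4.1), for $\Delta\in sK$, $\Delta_1,\dots,\Delta_n\in K$ and $0<\varepsilon\le(s'-s)/n$,

$$\varepsilon^{-n}\big|\nabla_{\varepsilon\Delta_1}\cdots\nabla_{\varepsilon\Delta_n}F(\Delta)\big|\le\sqrt{h_\mu^{(n)}(s')\,h_\nu^{(n)}(s')}.$$

Since $K$ contains a basis, every distributional partial derivative of $F$ is bounded in the interior of $sK$. By Sobolev's embedding theorem, the continuous function $F$ is $C^\infty$ in the interior of $K$.

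Fix $\Delta\in K$ and put $\varphi(t)=F(t\Delta)$. Letting the steps in (4.1) tend to zero gives

$$|\varphi^{(n)}(t)|\le\sqrt{h_\mu^{(n)}(t)\,h_\nu^{(n)}(t)}\le\tfrac12(h_\mu+h_\nu)^{(n)}(t),\qquad0\le t<1.$$

The integral remainder in Taylor's formula for $\varphi$ is thus dominated by that for $(h_\mu+h_\nu)/2$, which tends to zero. Hence $\varphi(t)=\sum\varphi_nt^n$ on $[0,1)$, with $|\varphi_n|\le\sqrt{a_n(\mu)a_n(\nu)}$. These bounds are summable, so the expansion holds at $t=1$ by (C3).

By (C1), the interior point $0$ is a minimum of $F$, with value zero. So $\varphi_0=\varphi_1=0$, and $\varphi_2=Q_{\mu\nu}(\Delta)$, where $Q_{\mu\nu}$ is half the Hessian of $F$ at $0$. The case $Y=X$ gives $a_0(\mu)=a_1(\mu)=0$. Finally, $\sum_{n\ge3}|\varphi_n|\le\sqrt{R(\mu)R(\nu)}$ by the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.** By (C2), some $X$ has $D(X,X)>0$. For every $X$ with law $\mu$, Lemma 3 gives

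$$D(X,X^{\theta,\mu})=\sum_{n\ge2}a_n(\mu)\theta^n\le\theta^2D(X,X),\tag{4.3}$$

with equality only if $R(\mu)=0$. Thus $r_D(\theta)\le\theta^2$. By (2.2), (c) implies (b), and (b) clearly implies (a).

Assume (a). Equality then holds in (4.3) for every $\mu$, so (4.2) gives $F_{\mu\nu}=Q_{\mu\nu}$ on $K(\mu,\nu)$. We show that these forms do not depend on the marginals.

Let $\nu,\nu'$ have the same support $B$, with $\nu'\ge\theta\nu$. Then $\nu'=\theta\nu+(1-\theta)\lambda$ for some law $\lambda$. By (a) and (2.2),

$$Q_{\mu\nu'}(\theta\Delta)\ge\theta^2Q_{\mu\nu}(\Delta),\qquad\Delta\in K(\mu,\nu).$$

By homogeneity, $Q_{\mu\nu'}\ge Q_{\mu\nu}$. If $\nu'$ is close to $\nu$, their roles can be exchanged, and the two forms are equal. The laws with support $B$ form a connected set, so $Q_{\mu\nu}$ depends on $\nu$ only through $B$. By symmetry it depends on $\mu$ only through its support $A$. Denote it by $Q_{A,B}$.

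By (C3), the identity $D(X,Y)=Q_{A,B}(\Delta_{X,Y})$ extends to all laws on $A\times B$, including those whose marginals have smaller supports. The forms $Q_{A,B}$ are therefore compatible under inclusion, and define a single positive semidefinite form on $M_p\otimes M_q$. Either this form is zero, and we put $c_{pq}=0$, or Theorem 1 gives $D=c_{pq}\mathcal V^2_{\alpha,\beta}$ in dimensions $(p,q)$.

It remains to compare dimensions. For $p=q$, symmetry gives $\alpha=\beta$. Call this number $\alpha_p$, and put $\alpha_p=1$ if $c_{pp}=0$. Let $\xi$ be a fair coin with values $0,1$, and put $X_p=\xi e_1\in\mathbb R^p$. Then $D(X_p,X_q)=c_{pq}/4$, so $(c_{pq})$ is positive semidefinite. If $c_{pq}>0$, then (C2) applied to $bX_p$ and $X_q$ gives

$$c_{pq}^2\,b^{2\alpha}\le c_{pp}c_{qq}\,b^{2\alpha_p}\quad\text{for all }b>0.$$

Hence $\alpha=\alpha_p$, and similarly $\beta=\alpha_q$. □

For example, let $\|\cdot\|$ be any norm, Hilbertian or not, and put $D=\|f_{X,Y}-f_Xf_Y\|^2$. Conditions (C1), (C3) and (b) are automatic. So if $D$ satisfies (C2) and (2.1), then $D=c_{pq}\mathcal V^2$.

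## 5. Stability

Optimal retention and equivariance may both be relaxed. The resulting bound is free of the dimensions and of the number of values taken.

**Theorem 3.** *Let $D$ be a scalar product covariance and let $0<\kappa,\eta\le1$. Suppose that*

$$D(X,Y^{\theta,\lambda})\ge\kappa\,\theta^2D(X,Y),\qquad D(gX,Y)\ge\eta\,b(g)\,D(X,Y)\tag{5.1}$$

*for all $X,Y,\theta,\lambda$ and all similarities $g$. Then there are constants $c_{pq}\ge0$ such that, for all $X\in\mathbb R^p$ and $Y\in\mathbb R^q$,*

$$\big|D(X,Y)-c_{pq}\mathcal V^2(X,Y)\big|\le\big((\kappa\eta)^{-2}-\kappa\big)\sqrt{D(X,X)D(Y,Y)}.\tag{5.2}$$

*For $\eta=1$ the factor is asymptotic to $3(1-\kappa)$ as $\kappa\to1$, and it cannot be replaced by any number smaller than $(1-\kappa)/6$.*

We first compare all the forms $Q_{\mu\nu}$ with a single form.

**Lemma 4.** *Under the hypotheses of Theorem 3 there is a positive semidefinite quadratic form $Q_*$ on $M_p\otimes M_q$ such that, for all $\mu,\nu$,*

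$$\kappa^2Q_{\mu\nu}\le Q_*\le\kappa^{-2}Q_{\mu\nu}\quad\text{on the domain of }Q_{\mu\nu}.$$

**Proof.** Let the supports of $\mu',\nu'$ contain those of $\mu,\nu$. For small $\theta$ we can write $\nu'=\theta\nu+(1-\theta)\lambda$. By (5.1), $F_{\mu\nu'}(\theta t\Delta)\ge\kappa\theta^2F_{\mu\nu}(t\Delta)$ for $\Delta\in K(\mu,\nu)$ and $0<t\le1$. Dividing by $\theta^2t^2$ and letting $t\to0$ gives $Q_{\mu\nu'}\ge\kappa Q_{\mu\nu}$. The same step in the first variable gives

$$Q_{\mu'\nu'}\ge\kappa^2Q_{\mu\nu}\quad\text{on the domain of }Q_{\mu\nu}.\tag{5.3}$$

For the reverse bound, put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu'$, and define $\nu_\varepsilon$ likewise. Fix $\Delta\in\frac14K(\mu,\nu)$. Then $\Delta\in K(\mu_\varepsilon,\nu_\varepsilon)$ for $0\le\varepsilon\le\frac12$. By (C3), $R(\mu_\varepsilon)$ and $R(\nu_\varepsilon)$ are bounded on this interval. So (4.2) shows that $Q_{\mu_\varepsilon\nu_\varepsilon}(\Delta)$ is the limit of $t^{-2}F_{\mu_\varepsilon\nu_\varepsilon}(t\Delta)$ uniformly in $\varepsilon$. By (C3) it is therefore continuous at $\varepsilon=0$.

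For $\varepsilon>0$ the laws $\mu_\varepsilon,\nu_\varepsilon$ have the same supports as $\mu',\nu'$, so (5.3) gives $Q_{\mu_\varepsilon\nu_\varepsilon}\ge\kappa^2Q_{\mu'\nu'}$. Letting $\varepsilon\to0$, we obtain

$$Q_{\mu'\nu'}\le\kappa^{-2}Q_{\mu\nu}\quad\text{on the domain of }Q_{\mu\nu}.\tag{5.4}$$

Order the pairs $(A',B')$ of nonempty finite sets by inclusion, and take an ultrafilter containing all tails. Let $\mu',\nu'$ be uniform on $A',B'$. For each $\Delta$, the numbers $Q_{\mu'\nu'}(\Delta)$ are eventually defined, and bounded by (5.4). Let $Q_*(\Delta)$ be their limit along the ultrafilter. This is a quadratic form, and it inherits (5.3) and (5.4). □

We now average $Q_*$ over similarities, following the method of Day (1950) and Dixmier (1950) for bounded representations. We use the Markov–Kakutani theorem: a commuting family of continuous affine self-maps of a nonempty compact convex set in a Hausdorff locally convex space has a common fixed point.

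**Proof of Theorem 3.** Taking $Y=X$ and $\lambda=\mu$ in (5.1), and letting $\theta\to0$, gives $a_2(\mu)\ge\kappa D(X,X)$. Thus $R(\mu)\le(1-\kappa)D(X,X)$, and (4.2) yields

$$\big|D(X,Y)-Q_{\mu\nu}(\Delta_{X,Y})\big|\le(1-\kappa)\sqrt{D(X,X)D(Y,Y)}.\tag{5.5}$$

Let pairs of similarities act on quadratic forms by

$$Q\mapsto\frac{Q\circ(g_1\otimes g_2)}{b(g_1)b(g_2)}.$$

Apply the second inequality of (5.1) in each variable, to the similarities and to their inverses. It shows that the image of $Q_{g_1\mu,g_2\nu}$ under this map lies between $\eta^2Q_{\mu\nu}$ and $\eta^{-2}Q_{\mu\nu}$. Put $L=(\kappa\eta)^{-2}$. By Lemma 4, every form $Q$ in the orbit of $Q_*$ satisfies

$$L^{-1}Q_{\mu\nu}\le Q\le LQ_{\mu\nu}\quad\text{on the domain of }Q_{\mu\nu},\text{ for all }\mu,\nu.\tag{5.6}$$

Let $\mathcal H$ be the closed convex hull of the orbit in the topology of pointwise convergence. It is invariant, its members satisfy (5.6), and it is compact by Tychonoff's theorem. With $C=\sup_{Q\in\mathcal H}Q(m_0\otimes l_0)$, invariance gives

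$$Q\big((\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})\big)\le C|x-x'||y-y'|,\qquad Q\in\mathcal H.$$

By this bound and the triangle inequality for $Q^{1/2}$, the value $Q((g_1\otimes g_2)\Delta)$ is continuous in $(g_1,g_2)$.

By the Markov–Kakutani theorem, the members of $\mathcal H$ fixed by all translations form a nonempty compact convex set. The dilations about the origins preserve this set and commute, so some member is fixed by them as well. Average this member over $O(p)\times O(q)$ with Haar measure. The orthogonal maps normalize the translations and commute with the dilations. The average $\bar Q$ is therefore fixed by all pairs of similarities, and it satisfies (5.6).

Hence $\bar Q(\Delta_{X,Y})$ satisfies (2.1). By Theorem 1 it equals $c_{pq}\mathcal V^2(X,Y)$, where $c_{pq}=0$ if $\bar Q=0$. By (5.6) and (4.2),

$$\big|c_{pq}\mathcal V^2(X,Y)-Q_{\mu\nu}(\Delta_{X,Y})\big|\le(L-1)Q_{\mu\nu}(\Delta_{X,Y})\le(L-1)\sqrt{D(X,X)D(Y,Y)}.$$

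Adding (5.5) proves (5.2).

For the lower bound, work in dimension one. Put

$$H(x,y)=\operatorname{Cov}(1\{X\le x\},1\{Y\le y\}),\qquad D_k(X,Y)=\iint H(x,y)^k\,dx\,dy,\quad k=2,4.\tag{5.7}$$

Each $D_k$ satisfies (C1), (C3) and (2.1). It satisfies (C2) because $H^k$ is the inner product of the $k$th tensor powers of the centered indicators. Contamination multiplies $D_k$ by $\theta^k$, and $16D_4\le D_2$ since $|H|\le\frac14$. Therefore, for $\varepsilon>0$, the covariance $D=D_2+16\varepsilon D_4$ satisfies (5.1) with $\eta=1$ and $\kappa=1/(1+\varepsilon)$.

For two fair coins with values $0,1$ and squared Pearson correlation $z$, we have $16D=z+\varepsilon z^2$ and $\mathcal V^2=z/4$. For any $c$, the error $e(z)=16(D-c\mathcal V^2)$ satisfies $e(1)-2e(\frac12)=\varepsilon/2$. So $|e(z)|\ge\varepsilon/6$ at one of these two points. Since $16D(X,X)=16D(Y,Y)=1+\varepsilon$, the factor in (5.2) must be at least $\varepsilon/(6(1+\varepsilon))=(1-\kappa)/6$. □

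## 6. General distributions and the role of the assumptions

For $0<\alpha\le2$ there is a map $\phi_\alpha$ into a Hilbert space with $\|\phi_\alpha(x)-\phi_\alpha(x')\|^2=|x-x'|^\alpha$ (Schoenberg, 1938). As in Lyons (2013), for arbitrary vectors with $E|X|^\alpha+E|Y|^\beta<\infty$ and $\alpha,\beta\in(0,2]$, distance covariance is given by

$$\mathcal V^2_{\alpha,\beta}(X,Y)=4\,\big\|E[\phi_\alpha(X)\otimes\phi_\beta(Y)]-E\phi_\alpha(X)\otimes E\phi_\beta(Y)\big\|^2.$$

By the Cauchy–Schwarz inequality, this expression is continuous under $E|X_n-X|^\alpha+E|Y_n-Y|^\beta\to0$. Finitely valued vectors are dense for this convergence. So if $D$ is defined for such vectors and has the same continuity, the identities in Theorems 1 and 2 extend to them. Likewise, (5.2) extends to all vectors with finite first moments if $D$ is continuous under $L^1$ convergence. Corollary 1 needs no such assumption, since it identifies the weight itself.

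The following one-dimensional examples show why the assumptions are there. Here $D_2$ and $D_4$ are as in (5.7).

1. *Invariance alone is insufficient in Theorem 2.* The scalar product covariance $D_4$ satisfies (2.1) and vanishes only under independence, but $r_{D_4}(\theta)=\theta^4$.

2. *Condition (C2) is needed.* The measure $D_2-D_4$ satisfies (C1), (C3) and (2.1). After contamination its value is $\theta^2D_2-\theta^4D_4\ge\theta^2(D_2-D_4)$, and weakly correlated coins show that its retention is exactly $\theta^2$.

3. *Condition (C3) is needed.* Multiply $\mathcal V^2$ by the cardinalities of the two supports. The result satisfies (C1), (C2) and (2.1). Its retention is $\theta^2$, because contamination cannot shrink a support.

4. *The contaminating law must be allowed to vary.* The scalar product covariance $\big(\sum_x\mu(x)^2\big)\big(\sum_y\nu(y)^2\big)\mathcal V^2$ satisfies (2.1), and retains exactly $\theta^2$ when $\lambda=\nu$.

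5. *Condition (I2) is needed in Theorem 1.* By the axiom of choice there is a field embedding $\iota:\mathbb R\to\mathbb C$ with $\iota(\sqrt2)=-\sqrt2$. Replace $|x-x'|$ in $\mathcal V^2$ by $|\iota(x-x')|$. The resulting form is positive semidefinite and satisfies (I1). Its scaling factor $|\iota(b)|$ is not a power of $b$, since $|\iota(2)|>1>|\iota(1+\sqrt2)|$.

## 7. Summary

The uniqueness of distance covariance does not depend on starting from a weighted L² norm. For finitely valued vectors, the weakly invariant non-negative quadratic forms are exactly the non-negative multiples of $\mathcal V^2_{\alpha,\beta}$ with $\alpha,\beta\in[0,2]$. This identifies the weight when there is one, and it identifies the invariant permutation tests based on such forms, under (I2). Among nonzero weakly invariant scalar product covariances, with no formula assumed, the distance covariances are the only ones with optimal retention under independent contamination. In both settings the equivariance (2.1) selects exponent one. For scalar product covariances, that conclusion is stable when equivariance and optimality hold only approximately.
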